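\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,tikz}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assump}{Assumption}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\tz}{\bar t^{\,0}}

\title{\LARGE\bf A tight horizon exponent for exact\\
multi-agent persistent monitoring on grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the planning problem behind the receding horizon method of
Rezazadeh and Kia for persistent monitoring. Each of $M$ agents makes $H$
unit-time steps, and a visit to a node earns a concave increasing function
of the time since its last visit. The last visit times before the horizon
are part of the input. Their greedy design lists a number of policies
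exponential in $H$ and guarantees half of the optimum. We determine how far
the cost of exact planning can be reduced on planar grids, the setting of
their simulation. For $M\le H^2$, an optimal team plan can be computed in
time $2^{O((MH)^{2/3}\log(MH))}$, up to polynomial factors. Our main result
is that the exponent $2/3$ cannot be lowered. Under the Exponential Time
Hypothesis, no exact algorithm runs in time $2^{o((MH)^{2/3})}$, even for
identical agents on a full square grid with event detection rewards. This
holds for every fixed $M$ and for teams of size $\Theta(\sqrt H)$. The case
$M=1$ covers an exact greedy step. Under the same hypothesis, the exponent
for one agent on grids of fixed dimension $d\ge2$ is $d/(d+1)$, which is
that of the traveling salesman problem in one more dimension.
\end{abstract}

\section{Introduction}
Mobile sensors are often asked to watch more sites than they can occupy at
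once. In event detection and data harvesting, the value of going to a site
grows while the site is left alone, and a visit uses that value up.
Rezazadeh and Kia~\cite{RK} model the sites as the nodes of a graph. A visit
to node $v$ at time $t$ earns
\begin{equation}\label{eq:reward}
R_v(t)=\psi_v(t-\bar t_v),
\end{equation}
where $\bar t_v$ is the time of the preceding visit and $\psi_v$ is concave
and increasing, with $\psi_v(0)=0$. They show that the total reward is a
monotone submodular function of the agents' policies. Therefore a sequential
greedy design collects at least half of the optimum over a planning horizon.

This design is polynomial in the number $M$ of agents, but each greedy step
lists all the policies of one agent. On the square grid of their simulation
there are up to $5^H$ policies of $H$ steps, and finding the team optimum by
listing takes up to $5^{MH}$ evaluations~\cite[Lemma~II.1]{RK}. This cost
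leads them to a short horizon, whose drawbacks they offset with a nodal
importance term. We ask how far the dependence on the horizon can be reduced
if the greedy step, or the team problem, is to be solved exactly.

\emph{Related work}:
Dimitrova et al.~\cite{DGMPS} prove that the finite horizon problem for one
agent with exponentially saturating rewards is NP-complete, by a reduction
from Hamiltonian path. They also solve it by dynamic programming over the
last visit times of all the nodes. Without travel constraints, the model is
that of recharging bandits~\cite{KI}. Hardness results for its relatives come
from pinwheel scheduling~\cite{BSSS}, which Kleinberg and Mishra~\cite{KM}
recently proved NP-hard. Finite versions of pinwheel scheduling and covering
are strongly NP-complete~\cite{KPKMP,Kan}.

For routing problems, geometry is known to help. The traveling salesman
problem (TSP) on $n$ sites can be solved in time $2^{O(\sqrt n)}$ on planar
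graphs~\cite{DPBF} and in time $2^{O(n^{1-1/d})}$ in
$\mathbb R^d$~\cite{BBKK}. Under the Exponential Time Hypothesis (ETH), the
exponent $1-1/d$ is optimal for many geometric problems, including
Hamiltonicity of induced grid graphs~\cite{MS,BBKMZ}. For persistent
monitoring on a planar grid, the reduction from Hamiltonian path thus
excludes time $2^{o(\sqrt H)}$. To our knowledge, neither a stronger lower
bound nor an exact algorithm with running time $2^{o(H)}$ was known there.

\emph{Statement of contribution}:
We show that, for unit-time steps on planar grids, the right exponent under
ETH is $2/3$. Theorem~\ref{thm:upper} gives an exact algorithm. For a fixed
team, it finds the optimum in asymptotically less time than the greedy design
takes to list the policies of one agent. Theorem~\ref{thm:lower}, our main
result, matches it up to a logarithmic factor in the exponent, for teams of
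size up to order $\sqrt H$. It also excludes time $2^{o(n)}$ for one agent on
a grid with $n$ nodes. Hence, under ETH, single-agent monitoring is much
harder than the TSP on the same grid. Theorem~\ref{thm:other} gives the
exponent $d/(d+1)$ for one agent in dimension $d$. It also shows that
planarity alone does not help, since stars require time exponential in $H$.

The lower bounds use only the event detection rewards
$1-\mathrm e^{-\lambda_vt}$ of~\cite{RK}, with rates and initial last visit
times chosen by the reduction. They concern exact optimization, and they do
not rule out fast constant-factor approximations.

The proof uses the last visit times as a memory. We force the agents to sweep
an $L\times L$ array $\Theta(L)$ times, so that each row and column makes one
choice per sweep. These $\Theta(L^2)$ choices, made in $\Theta(L^3)$ steps,
encode an arbitrary formula of size $\Theta(L^2)$. Several tools are
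borrowed. The algorithm combines the shifting technique~\cite{HM,Baker} with
the state space of~\cite{DGMPS}. Tasks that occur twice, with a constraint on
their separation, are also the source of hardness in~\cite{KPKMP}. Our
placement lemma adapts the greedy argument for harmonious
colorings~\cite{ML}, and the layout in higher dimensions follows the wiring
approach of~\cite{MS,BBKMZ}.

\section{Problem Formulation}
Let $\GG=(\VV,\mathcal E)$ be an undirected graph and let
$\mathcal A=\{1,\dots,M\}$ be the set of agents. We write $K=MH$ for the total
number of steps, assume $K\ge2$, and put $[L]=\{1,\dots,L\}$. Two points of
$\ZZ^d$ are adjacent if they are at distance one. A \emph{full grid} is the
subgraph induced by a cube of points.

\begin{assump}\label{as:time}
Each agent is at a given node at time $0$. In each unit of time it moves to a
neighboring node or stays where it is. At each time $1,\dots,H$ it visits the
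node it occupies. Simultaneous visits to a node are rewarded once.
\end{assump}

A \emph{policy} of agent $i$ is thus a sequence
$\mathsf p_i=(\mathsf p_i(0),\dots,\mathsf p_i(H))$ of nodes, and a
\emph{plan} $\bar{\mathcal P}$ consists of one policy per agent. Let
$t^v_1<t^v_2<\cdots$ be the distinct times at which the plan visits $v$. Let
$t^v_0=\tz_v$ be the last visit time before the horizon. The problem is to
maximize
\begin{equation}\label{eq:opt}
\bar{\mathsf R}(\bar{\mathcal P})=
\sum_{v\in\VV}\sum_{j\ge1}\psi_v(t^v_j-t^v_{j-1})
+\sum_{i\in\mathcal A}f_i(\mathsf p_i(H)).
\end{equation}
The terminal rewards $f_i$ allow for the nodal importance term of~\cite{RK}.
A step of the greedy design is problem~\eqref{eq:opt} for one agent, with the
visits of the preceding agents held fixed.

\begin{assump}\label{as:input}
The integers $\tz_v\le0$ are part of the input, and $H$ is given in unary.
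The values of $\psi_v$ and $f_i$ that can occur in~\eqref{eq:opt} are given as
rational numbers.
\end{assump}

Both assumptions hold throughout. The notation $O^*(\cdot)$ hides factors
polynomial in the input length. ETH states that, for some $\delta>0$,
satisfiability of 3-CNF formulas with $n$ variables cannot be decided in time
$O^*(2^{\delta n})$. By the sparsification lemma~\cite{IPZ}, ETH excludes
time $2^{o(N)}$ for formulas with $N$ clauses.

Our reductions pass through a feasibility problem. A \emph{cooldown instance}
gives each node, in place of $\psi_v$, an integer \emph{cooldown}
$a_v\in[H+1]$, and it has $-H-1\le\tz_v\le0$. A plan is \emph{perfect} if it
has no simultaneous visits and $t^v_j-t^v_{j-1}\ge a_v$ for all $v$ and $j$.
We call $\tz_v+a_v$ the \emph{release time} of $v$. A node with $a_v=H+1$ and
$\tz_v=0$ is \emph{closed}, and no perfect plan visits it. The next lemma is
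proved in the appendix.

\begin{lem}[Cooldowns as rewards]\label{lem:cool}
From a cooldown instance one can compute in polynomial time a threshold and
rates $\lambda_v>0$, each an integer multiple of $\ln2$, with the following
property. For the \emph{event detection rewards}
$\psi_v(t)=1-\mathrm e^{-\lambda_vt}$ and $f_i=0$, a plan reaches the
threshold if and only if it is perfect.
\end{lem}

We close this section with the problem that we encode. A \emph{ranking
instance} is a simple bipartite graph $B=(X\cup Y,E)$ with degrees between $1$
and $4$, together with a bound $c_e\in\{0,\dots,4\}$ for each edge. A
\emph{ranking} gives each vertex $u$ a bijection $\rho_u$ from its incident
edges to $\{0,\dots,\deg u-1\}$, such that
\begin{equation}\label{eq:rank}
\rho_x(e)+\rho_y(e)\le c_e\qquad\text{for all } e=xy\in E.
\end{equation}
The following lemma is also proved in the appendix.

\begin{lem}[Hardness of ranking]\label{lem:rank}
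From a 3-CNF formula with $N$ clauses one can compute in polynomial time a
ranking instance with $\Theta(N)$ vertices that has a ranking if and only if
the formula is satisfiable.
\end{lem}

\section{Cost of optimal policy design}
We begin with the algorithm, since it explains the exponent. Cut the planar
grid into boxes of side $\ell$. For a suitable position of the cuts, an optimal
plan crosses them at most $K/\ell$ times. Once these crossings are known, each
box can be planned separately, with a memory of $\ell^2$ last visit times. The
two costs balance at $\ell=K^{1/3}$.

In dimension $d$, let $\ell=\lceil K^{1/(d+1)}\rceil$. The \emph{boxes} of
shift $\sigma$ are the sets
$(\sigma,\dots,\sigma)+\ell z+\{0,\dots,\ell-1\}^d$, $z\in\ZZ^d$. An
\emph{itinerary} lists the steps that lead from one box to another. Each entry
consists of an agent, a time and a directed edge.

\begin{algorithm}[t]
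\caption{Exact planning on a grid}\label{alg}
\begin{algorithmic}[1]
\For{$\sigma=0,\dots,\ell-1$}
\For{each itinerary with at most $K/\ell$ entries}
\State Optimize each box by dynamic programming.
\State If all boxes are feasible, join their solutions.
\EndFor
\EndFor
\State \textbf{Return} the best plan found.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Upper bound]\label{thm:upper}
Fix $d\ge1$, and let $\GG$ be a subgraph of $\ZZ^d$ given with its
coordinates. Algorithm~\ref{alg} solves problem~\eqref{eq:opt} in time
\[
O^*\big(2^{O((K^{d/(d+1)}+M)\log K)}\big).
\]
The same bound holds if the visits of additional agents are fixed in advance.
\end{thm}

\begin{proof}
Each edge joins two different boxes for exactly one of the $\ell$ shifts.
Hence, for some shift, the itinerary of an optimal plan has at most $K/\ell$
entries. List the entries in order of time. There are at most $K$ choices for
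the agent and the time of an entry. The earlier entries determine the box of
that agent, which leaves at most $2d\ell^{d-1}$ choices for the edge. So the
algorithm examines $2^{O((K/\ell)\log K)}$ itineraries.

An itinerary divides each policy into stays in single boxes. It prescribes the
time interval and the first node of each stay. It also prescribes the last
node, unless the stay ends at time $H$. Subject to these conditions, the
choices in different boxes are independent, and~\eqref{eq:opt} is a sum over
the boxes.

For one box, let the state at time $t$ consist of the positions of the agents
in the box and the last visit time of each of its nodes. There are at most
$\ell^{dM}(H+1)^{\ell^d}$ states, each with at most $(2d+1)^M$ successors. Two
consecutive states determine the reward earned in that step, also in the
presence of fixed visits. The final state determines the terminal rewards. So
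a longest path computation optimizes the box. Both $K/\ell$ and $\ell^d$ are
$O(K^{d/(d+1)})$, which gives the bound.
\end{proof}

For $d=2$ and $M\le H^2$ we have $M\le K^{2/3}$, so the exponent is
$O(K^{2/3}\log K)$. In particular, a greedy step takes time
$O^*(2^{O(H^{2/3}\log H)})$. Our main result says that at most the logarithm
can be removed.

\begin{thm}[Lower bound]\label{thm:lower}
Let a 3-CNF formula with $N$ clauses and an integer $1\le M\le\sqrt N$ be
given. One can compute in polynomial time a threshold and an instance
of~\eqref{eq:opt} whose optimum reaches the threshold if and only if the
formula is satisfiable. The instance has a full square grid, $M$ agents, event
detection rewards, $f_i=0$ and $MH=\Theta(N^{3/2})$. If $M=1$, then
$|\VV|=O(N)$.

Consequently, under ETH, such instances cannot be solved in time
$O^*(2^{o((MH)^{2/3})})$. This holds for each fixed $M$, and for
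$M=\Theta(H^\gamma)$ with any fixed rational $\gamma\in(0,1/2]$. For $M=1$
they also cannot be solved in time $O^*(2^{o(|\VV|)})$.
\end{thm}

The proof has three parts. We first use cooldowns to force the agents onto
periodic routes. We then lay out these routes in the grid. Finally, we encode
a ranking instance in the choices that remain.

\subsection{Forcing periodic routes}
A \emph{track} is an induced subgraph of $\GG$ whose nodes are divided into
\emph{clock} nodes and \emph{free} nodes. The connected components of the
clock nodes are paths, called \emph{corridors}. Those of the free nodes are
called \emph{chambers}. Each agent owns a \emph{circuit}, which is a cyclic
sequence of directed corridors. Each corridor occurs once, in exactly one
circuit.

The last node of a corridor and the first node of the next are the two ends of
a \emph{passage}. A \emph{lane} of the passage is a simple path between its
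ends whose interior nodes are free. We impose two conditions.

\smallskip\noindent
(T1) Every passage has a lane, all lanes of a passage are equally long, and
all circuits have the same total length $P$.
\smallskip

Each agent starts at a clock node of its circuit. If it follows the circuit
without waiting, it reaches a clock node $v$ at the times congruent modulo $P$
to a \emph{phase} $\theta(v)\in[P]$. We call these the \emph{scheduled} visits.

\smallskip\noindent
(T2) Every chamber has at most $\kappa$ nodes, and $P>2\kappa+2$. If two
distinct clock nodes are adjacent to the same chamber and are not the two ends
of a passage, then the cyclic distance of their phases exceeds $\kappa+1$.
\smallskip

Give each clock node $a_v=P$ and $\tz_v=\theta(v)-P$. Give each free node a
cooldown larger than $\kappa$, and close all nodes outside the track. For a
positive integer $T$, set $H=3TP+\kappa+1$. For $0\le r<3T$, \emph{round} $r$
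consists of the times $rP+1,\dots,(r+1)P$.

\begin{lem}[Rigidity]\label{lem:rigid}
In a perfect plan, each agent follows its circuit without waiting until time
$3TP$, crossing every passage along a lane.
\end{lem}

\begin{proof}
We use induction on time. Suppose that all scheduled visits up to time
$t_0<3TP$ have been made, and that an agent is at its scheduled clock node $s$
at time $t_0$. We show that it goes on to its next clock node along a corridor
edge or a lane. By (T1), it then arrives on time.

The agent cannot spend $\kappa+1$ consecutive times in a chamber, since it
would repeat a node too early. So it next visits a clock node $v$ at a time
$t_1\le t_0+\kappa+1\le H$, and it repeats no free node on the way. Let $t'$
be the first scheduled time of $v$ after $t_0$. Either $v$ was visited at time
$t'-P$, or $\tz_v=t'-P$. Since $a_v=P$, we get
\[
t_0<t'\le t_1\le t_0+\kappa+1 .
\]
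In particular $v\ne s$. If $t_1=t_0+1$, then $v$ is a neighbor of $s$ in its
corridor and is scheduled at $t_0+1$, so it is the next node of the corridor.
Otherwise $s$ and $v$ are adjacent to the same chamber. By (T2), they are the
ends of a passage. Lanes have length at most $\kappa+1$ and $P>2\kappa+2$, so
this passage leads from $s$ to $v$. The agent has followed one of its lanes.
\end{proof}

\subsection{A track in the planar grid}
We describe a subgraph of $\ZZ^2$ and then \emph{double} it. This means that
we multiply all coordinates by two and add the midpoint of each edge of the
subgraph. The result is an induced subgraph of $\ZZ^2$, because midpoints are
pairwise nonadjacent and each is adjacent only to the ends of its own edge.
The nodes of the corridors below, with the midpoints of their edges, are clock
nodes. All other nodes are free. Coordinates refer to the graph before
doubling.

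\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.115]
\foreach \x in {-1,1}{\foreach \y in {-1,1}{
 \fill[black!15] (15*\x,\y) rectangle (28*\x,14*\y);
 \draw (14*\x,14*\y) rectangle (15*\x,15*\y);
 \draw[dashed] (15*\x,21*\y)--(15*\x,15*\y)--(21*\x,15*\y);}}
\draw[thick] (-14,-14) rectangle (14,14);
\draw[thick] (-15,0)--(-7,0)--(-7,7)--(0,7)--(0,-7)--(7,-7)--(7,0)--(15,0);
\draw[thick] (-15,-1)--(-15,1) (15,-1)--(15,1);
\fill (0,0) circle (0.9);
\node at (5.5,2.5) {\footnotesize server};
\node at (-21.5,7.5) {\footnotesize row};
\node at (21.5,-7.5) {\footnotesize row};
\node at (-21.5,-7.5) {\footnotesize column};
\node at (21.5,7.5) {\footnotesize column};
\end{tikzpicture}
\caption{A station before doubling. Each shaded square is filled by one
corridor. The unit squares at the corners are the links to the four
neighboring stations, which are dashed.}
\label{fig:station}
\end{figure}

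\emph{Stations}:
A station centered at the origin has the following parts, see
Fig.~\ref{fig:station}.
\begin{itemize}
\item Three paths of length $56$ join $(-14,0)$ to $(14,0)$. Two of them form
the boundary of $[-14,14]^2$. The \emph{middle path} turns at $(-7,0)$,
$(-7,7)$, $(0,7)$, $(0,-7)$, $(7,-7)$ and $(7,0)$. The node $(0,0)$ is the
\emph{server}, and the nodes $(\pm14,\pm14)$ are the \emph{corners}.
\item The node $(15,0)$ is joined to $(14,0)$ and to $(15,\pm1)$. The node
$(-15,0)$ is joined to $(-14,0)$ and to $(-15,\pm1)$.
\item A corridor from $(15,1)$ to $(15,14)$ fills $[15,28]\times[1,14]$ by
horizontal runs in alternating directions. Its reflections in the axes give
three more corridors.
\end{itemize}

Let $m=\max\{1,\lfloor M/2\rfloor\}$ and let $L$ be a multiple of $2m$. For
$(i,j)\in[L]^2$, center station $(i,j)$ at $29(i+j,\,i-j)$. The stations are
pairwise disjoint. Stations with the same $i$ form a \emph{row}, those with
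the same $j$ form a \emph{column}, and both are called \emph{lines}. Lines run
diagonally in the plane. In each of its stations, a line owns the two corners
and the two corridors that lie in its direction.

The facing corners of consecutive stations of a line are opposite nodes of a
unit square. The other two nodes of this square are corridor ends. We add its
four edges, which gives a passage with two lanes, called a \emph{link}. At
each end of a line, we keep only the corridor end of the absent next station,
and call it a \emph{terminal}. The link there has one lane, through the
remaining corner.

Thus a line with $k$ stations has $2k$ corners, $k+1$ links and $k$ passages
through stations. A passage through a station has three lanes. The middle lane
contains the server. The other two contain one corner of the line each.

\emph{Circuits}:
We join the terminals by further corridors. They run through the nodes that
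the absent stations $(i,j)\notin[L]^2$ would occupy, avoiding the middle paths.
A path of adjacent indices gives a corridor of proportional length, and
disjoint index paths give disjoint corridors.

Split the rows into $m$ groups of $g=L/m$ consecutive rows. In each group,
join consecutive rows alternately at $j=L+1$ and at $j=0$. Since $g$ is even,
this produces one \emph{sweep}, whose ends have indices $(i_1,0)$ and
$(i_g,0)$. Treat the columns symmetrically. Let $q=1000$.

If $M\ge2$, close each row sweep along the index path
\[
(i_g,0)\to(i_g,-J)\to(i_1,-J)\to(i_1,0).
\]
Take $J=\Theta(gL)$ so large that the circuit has length $P>8q$ and the sweep
takes less than $P/5$ steps. Use translates and mirror images of the same
joining corridors for all $2m$ groups, so that all circuits are equally long.
Put one agent on each circuit. Start it so that row sweeps take place within
$[P/8,3P/8]$ and column sweeps within $[5P/8,7P/8]$. If $M$ is odd, put the
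remaining agent on a node of cooldown $1$ surrounded by closed nodes. It plays
no further role.

If $M=1$, join the two sweeps into one circuit along the index paths
\begin{gather*}
(1,0)\to(1,-q)\to(-q,-q)\to(-q,1)\to(0,1),\\
(L,0)\to(L,-2q)\to(-2q,-2q)\to(-2q,L)\to(0,L).
\end{gather*}
Start the agent at the first node of one of these two corridors.

In both cases $P=\Theta(L^2/M)$, and the following holds.

\smallskip\noindent
(S) Modulo $P$, the row passages lie in one time interval and the column
passages in another. These intervals are more than $q$ apart in both cyclic
directions, and they avoid the times $0,\dots,\kappa+1$.
\smallskip

Here we take $\kappa=364$. Indeed, after doubling, a chamber meets
$336+12+16=364$ edges, which come from the three paths, their two entrances
and the four links. So it has at most $\kappa$ nodes. A lane of a link has
length $4$, and a lane through a station has length $120$. This gives (T1).

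The clock nodes adjacent to a chamber are the ends of three consecutive row
passages and three consecutive column passages. Consecutive passages of a line
are separated by a corridor of length $390>\kappa+1$. The three passages of
one line at a chamber span
\begin{equation}\label{eq:span}
4+390+120+390+4=908<q
\end{equation}
steps. Together with (S), which implies $P>2q$, this gives (T2).

Give every free node other than a server $a_v=q$ and $\tz_v=-q$. If a line
takes the middle lane of a station in round $r$, it visits the server at time
$rP+\theta$. Here $\theta\in[P]$ depends only on the line and the station. A
\emph{service schedule} chooses one server on each line in each round, so that
these visits respect the cooldowns and release times of the servers.

\begin{lem}[Plans and service schedules]\label{lem:service}
If all servers have cooldown larger than $\kappa$, then a perfect plan exists
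if and only if a service schedule exists.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:rigid}, a perfect plan traverses each line once per round.
By~\eqref{eq:span}, no corner is used twice in one traversal. A line with $k$
stations has $2k+1$ passages but only $2k$ corners, and every lane other than
a middle lane contains one of them. So the traversal visits a server. Keeping
one such visit per line and round gives a service schedule.

Conversely, let a service schedule be given. In each traversal, take the
middle lane at the chosen station. The other $2k$ passages and the $2k$
corners are both ordered along the line. Match them in this order. Each
passage has a lane through its matched corner, and we take that lane.

Clock nodes are then visited on schedule, and by (S) the last $\kappa+1$ steps
stay in corridors. By (S) and~\eqref{eq:span}, two visits to a chamber at most
$q$ apart belong to the same traversal of the same line. Lanes of different
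passages of a line can share only corners of that line, and each of these is
used once. So the plan is perfect.
\end{proof}

\subsection{Encoding a ranking in the visit times}
Let $B$ be a ranking instance with $n$ vertices. Put $W=\lceil\sqrt n\,\rceil$
and $L_0=18W$. Lemma~\ref{lem:place} in the appendix assigns each $x\in X$ to
one of the first $L_0$ rows and each $y\in Y$ to one of the first $L_0$
columns. We call these the \emph{main} lines. Each receives at most $W$
vertices. Each edge $xy$ gets its own station, where the row of $x$ meets the
column of $y$.

Set $T=8W+8$, and let $L$ be the least multiple of $2m$ with $L\ge L_0+3T$.
We give each vertex $u$ a \emph{block} $I_u$ of $\deg u$ rounds. If $x$ is the
$k$th vertex of its row, or $y$ is the $k$th vertex of its column, let
\begin{align*}
b_x&=8k, & I_x&=\{b_x,\dots,b_x+\deg x-1\},\\
b_y&=2T+8k, & I_y&=\{b_y-\deg y+1,\dots,b_y\}.
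\end{align*}
Row blocks lie in the first $T$ rounds, and column blocks in the last $T$
rounds. There are three kinds of usable servers.

\emph{Edge servers}:
Suppose that the row and the column reach the server of $e=xy$ in round $r$ at
the times $rP+\theta_e$ and $rP+\theta'_e$. Give this server the release time
$b_xP+\theta_e$ and the cooldown
\begin{equation}\label{eq:cooldown}
a_e=(b_y-b_x-c_e)P+\theta'_e-\theta_e .
\end{equation}
Since $T+12\le b_y-b_x-c_e\le3T-16$, we have $TP<a_e\le H$. The release time
is at most $TP$, so $\tz_e\le0$, as required. After a row visit in round
$b_x+\rho$, a later column visit in round $r$ respects the cooldown exactly
when
\begin{equation}\label{eq:key}
r\ge b_y-c_e+\rho .
\end{equation}

\emph{Fillers}:
A main line has one filler for each round $r$ outside its blocks. The filler
has cooldown $H+1$, so it can be used only once. It is released at the time at
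which the line would reach it in round $r$. We put it in station
$(i,L_0+1+r)$ for row $i$, and in station $(L_0+1+r,j)$ for column $j$.

\emph{Spare servers}:
For $i>L_0$, the server of station $(i,i)$ has $a_v=q$ and $\tz_v=-q$. By (S),
it can serve row $i$ and column $i$ in every round.

All other servers are closed.

\begin{lem}[Service schedules and rankings]\label{lem:encode}
A service schedule exists if and only if $B$ has a ranking.
\end{lem}

\begin{proof}
Given a ranking, use the server of $e=xy$ for its row in round
$b_x+\rho_x(e)$, and for its column in round $b_y-\rho_y(e)$. Then
\eqref{eq:key} is exactly~\eqref{eq:rank}. Fillers and spare servers cover all
other choices.

Conversely, fix a service schedule. Consider $x\in X$ and let
$r=\max I_x<T$. All usable servers on the row of $x$ have cooldown larger than
$TP$. So the row chooses $r+1$ distinct servers in rounds $0,\dots,r$. Exactly
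$r+1$ of its servers are released by the end of round $r$: the fillers of
these rounds, and the edge servers of the blocks up to $I_x$. Hence all of them
are chosen. Those of the edges at $x$ are released in round $b_x$, so they
occupy the rounds of $I_x$. Define the bijection $\rho_x$ by letting
$b_x+\rho_x(e)$ be the round in which $e$ is chosen.

This visit to the server of $e=xy$ occurs by time $TP<a_e$, so it is the first
one. By~\eqref{eq:key}, the column can choose this server only from round
\[
r_e=b_y-c_e+\rho_x(e)\ge b_y-4>2T
\]
on. In particular, it chooses it at most once.

Fix $y\in Y$ and $0\le p<\deg y$. The column of $y$ makes $b_y-p+1$ choices in
rounds $0,\dots,b_y-p$. Later fillers are not yet released. The edges of later
blocks have $r_e\ge b_y+4$, so they are not available either. The fillers and
edge servers that belong to rounds before $I_y$ number exactly
$b_y-\deg y+1$. Therefore at least $\deg y-p$ edges at $y$ satisfy
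$r_e\le b_y-p$.

Let $\rho_y$ rank the edges at $y$ in order of nonincreasing $r_e$. The edge
of rank $p$ then has $r_e\le b_y-p$. This says $\rho_x(e)+p\le c_e$, which
is~\eqref{eq:rank}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply the construction to the ranking instance of Lemma~\ref{lem:rank}, and
let $\GG$ be a smallest full square grid that contains it. By
Lemmas~\ref{lem:service} and~\ref{lem:encode}, a perfect plan exists if and
only if the formula is satisfiable. Lemma~\ref{lem:cool} supplies the rewards
and the threshold.

Since $M\le\sqrt N$, both $T$ and $L$ are $\Theta(\sqrt N)$. Hence
\[
MH=\Theta(MTP)=\Theta(TL^2)=\Theta(N^{3/2}).
\]
The grid has side $O(L^2)$, and side $O(L)$ if $M=1$. Each of the excluded
algorithms would thus decide satisfiability in time $2^{o(N)}$. To obtain
$M=\Theta(H^\gamma)$, take $M=\lfloor N^{3\gamma/(2+2\gamma)}\rfloor$.
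\end{proof}

The rates in Lemma~\ref{lem:cool} are large, and the resulting difference in
utility is exponentially small. One may instead use the nondecreasing concave
rewards $\psi_v(t)=\min\{t/a_v,1\}$. A perfect plan then earns $K$, and every
other plan earns at most $K-1/(H+1)$. For these rewards, the lower bound
therefore also applies to algorithms with additive error below $1/(H+1)$.

\subsection{Comments on other topologies}
For one agent, the exponent in Theorem~\ref{thm:upper} is also optimal in
higher dimensions. Moreover, the theorem does not extend to all planar graphs.

\begin{thm}[Higher dimensions and stars]\label{thm:other}
Assume ETH, and consider problem~\eqref{eq:opt} with one agent, event
detection rewards and $f_1=0$.
\begin{itemize}
\item[(a)] For each fixed $d\ge3$, it cannot be solved in time
$O^*(2^{o(H^{d/(d+1)})})$ on full $d$-dimensional grids.
\item[(b)] It cannot be solved in time $O^*(2^{o(H)})$ on stars.
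\end{itemize}
\end{thm}

\begin{proof}
Part (a) is proved in the appendix. For (b), take the ranking instance of
Lemma~\ref{lem:rank}, with $n$ vertices. Put $W=n$ and $T=8W+8$, and let a
single line hold the blocks of both $X$ and $Y$. Set $P=2$ and $H=6T$, and let
all server phases be $1$. The leaves of the star are the edge servers and the
fillers of this line. The agent starts at the center, which has $a_v=2$ and
$\tz_v=0$.

A perfect plan cannot wait, so it visits one leaf at each time $2r+1$. Thus
perfect plans are service schedules for the line. The proof of
Lemma~\ref{lem:encode} applies with one change. In the count for $y$, the
rounds in the blocks of $X$ are accounted for by the first visits to the edge
servers, instead of by fillers. Since $H=O(N)$, Lemma~\ref{lem:cool} completes
the proof.
\end{proof}

\section{Numerical Example}
We illustrate how one node carries a constraint across the horizon. Take
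$P=2$ and $\theta_e=\theta'_e=1$, as on the star, and let $T=40$. Let $e=xy$
have the bound $c_e=3$, where $x$ and $y$ have degree $4$ and own the first
blocks of their kinds. Then $b_x=8$ and $b_y=88$. By~\eqref{eq:cooldown},
$a_e=154$. The release time is $17$, so $\tz_e=-137$.

The ranks $0,1,2,3$ at $x$ correspond to a first visit at the times
$17,19,21,23$. The same ranks at $y$ correspond to a second visit at the times
$177,175,173,171$. The gap between the visits is
$160-2(\rho_x(e)+\rho_y(e))$. It reaches the cooldown exactly when the ranks
sum to at most $3$. For example, a first visit at time $23$ leaves only time
$177$ for the second.

\section{Conclusion}
Under ETH, exact persistent monitoring with unit-time steps on planar grids
has exponent $2/3$ in the total number of steps, for teams of size up to order
$\sqrt H$. The listing of policies in~\cite{RK} can thus be replaced by a
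subexponential search, but the square-root exponent of planar routing is out of
reach. A logarithmic factor in the exponent separates our two bounds, and we
leave this gap open. Both bounds are asymptotic, and we make no claim about
running times at short horizons.

\section*{Appendix}
\setcounter{lem}{0}
\renewcommand{\thelem}{A.\arabic{lem}}

\begin{proof}[Proof of Lemma~\ref{lem:cool}]
Let $A=H+1$ and $Q=A(A+K)$. Put $\beta_v=\lceil Q/a_v\rceil$ and
$\lambda_v=\beta_v\ln2$, so that $\psi_v(t)=1-2^{-\beta_vt}$. All gaps are at
most $2H+1$, so these values have polynomially many bits. If $t\ge a_v$, then
$\beta_vt\ge Q$. If $t\le a_v-1$, then
\[
\beta_vt\le(Q/a_v+1)(a_v-1)<Q-Q/A+A=Q-K .
\]
Each of the $K$ steps earns at most $1$. A perfect plan loses at most
$K2^{-Q}$ in total. Any other plan has a step that is early or earns nothing,
and that step loses at least $2^{K-Q}>K2^{-Q}$. So we take the threshold
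$K-K2^{-Q}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
As in~\cite{Tovey}, give each occurrence of a variable its own copy. If a
variable has several copies, join them by a cycle of implications. Now each
clause has at most three literals, on distinct variables, and each literal
occurs at most twice. The rest of the proof uses only these properties.

A \emph{pendant} edge leads to a new vertex of degree one, where its rank is
$0$. Create a vertex for each variable, each literal and each clause. A
variable vertex has two pendant edges of bound $2$, and an edge of bound $3$
to each of its two literals. A literal vertex has four edges.
\begin{itemize}
\item The edge $h$ leads to its variable.
\item The edge $e_0$ is pendant and has bound $2$.
\item The edge $e_1$ leads to the clause of its first occurrence. It has bound
$s-1$, where $s$ is the size of that clause.
\item The edge $e_2$ leads to the clause of its second occurrence. It has bound
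$s+1$, where $s$ is the size of that clause.
\end{itemize}
If an occurrence is missing, the edge is pendant instead, with bound $2$ for
$e_1$ and bound $3$ for $e_2$. The graph is bipartite, with the variables and
clauses in $X$ and the literals in $Y$.

Suppose that a ranking exists. At a variable vertex, rank $3$ must go to the
edge of one of the literals. Declare that literal false and the other true. At
a false literal, $h$ has rank $0$. Both $e_0$ and $e_1$ have bound at most $2$,
so they take the ranks $1$ and $2$, and $e_2$ has rank $3$. Hence an edge from
a false literal to a clause of size $s$ has rank at most $s-2$ at that clause.
The edge of rank $s-1$ at each clause therefore leads to a true literal.

Conversely, take a satisfying assignment. At a variable vertex, give rank $0$
to the true literal and rank $3$ to the false one. At a clause of size $s$,
give rank $s-1$ to a true literal. Assign the ranks $0,1,2,3$ in the order
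$e_1,e_0,e_2,h$ at a true literal, and in the order $h,e_1,e_0,e_2$ at a false
one. The two ranks of $h$ sum to $3$. The edges $e_1,e_2$ have ranks $0,2$ at
a true literal, and rank at most $s-1$ at their clauses. They have ranks $1,3$
at a false literal, and rank at most $s-2$ at their clauses. These edges and
all pendant edges thus satisfy~\eqref{eq:rank}.
\end{proof}

\begin{lem}[Placement]\label{lem:place}
Let a ranking instance have $n$ vertices, and let $W=\lceil\sqrt n\,\rceil$.
In polynomial time one can assign $X$ to $18W$ rows and $Y$ to $18W$ columns,
with at most $W$ vertices per line, so that distinct edges get distinct pairs
of a row and a column.
\end{lem}

\begin{proof}
At any moment, at most $n/W\le W$ lines are full. Assign the vertices of $X$
one by one. Avoid the full rows and the rows of the at most $12$ vertices at
distance two. Then the neighbors of each $y\in Y$ lie in distinct rows.

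Next, assign the vertices of $Y$ one by one. The at most four rows of the
neighbors of $y$ carry at most $16W$ edges. Avoid the columns already used by
these edges, and the full columns. This excludes at most $17W$ columns.
\end{proof}

The next lemma is a standard type of grid drawing, adjusted to make all edges
equally long.

\begin{lem}[Drawing]\label{lem:draw}
For fixed $d\ge3$ and $c$, there is an integer $\Lambda$ with the following
property. Let $F$ be a graph of maximum degree $4$. Suppose that its nodes are
mapped to $[L]^d$, with at most $c$ nodes per point and with adjacent nodes
going to equal or adjacent points. Replace each edge of $F$ by a path of length
$\Lambda$. The resulting graph can be embedded, in polynomial time, as an
induced subgraph of a $d$-dimensional grid of side $O(L)$.
\end{lem}

\begin{proof}
Replace each point by a cube. Give each edge between adjacent cubes its own
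crossing point, from a fixed set of $4c$ rational points inside their common
facet. A cube must now hold at most $c$ nodes, the edges among them, and
half-edges to prescribed crossing points. Only finitely many such patterns
exist. Since $d\ge3$ and the degrees are at most $4$, each pattern can be
drawn with internally disjoint paths of a sufficiently fine grid that meet the
boundary only at their crossing points. Fix one fineness for all patterns.
This draws $F$ with paths of length at most a constant $b$.

Scale the drawing by a multiple $s$ of $8$. Every path now has even length, at
most $sb$. For each path, choose one of its former unit segments and attach a
two-dimensional square of side $s/4$ to the middle quarter of that segment.
These squares avoid one another and all other segments. A zigzag in the square
can add any even length up to $\Omega(s^2)$. So, for a large constant $s$, all
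paths can be given length $sb$. Doubling makes the drawing induced, with
$\Lambda=2sb$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:other}(a)]
All constants may depend on $d$. Given a formula with $N$ clauses, let
$L=\lceil N^{1/d}\rceil$.

We first make the formula local. Introduce copies and cycles of implications
as in the proof of Lemma~\ref{lem:rank}. Put the original clauses, each with
its own copies, at distinct points of $[L]^d$. Each point is the tail of at
most three implications and the head of at most three. By K\H{o}nig's edge
coloring theorem, the implications split into three partial permutations of
$[L]^d$, which we extend to permutations.

Every permutation of $[L]^d$ is a product of $2d-1$ permutations that each
change only one coordinate, and such a product can be found in polynomial
time~\cite{AB}. Replace each implication by a chain of $2d-1$ implications
along the resulting route, with new variables at the intermediate points.
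Satisfiability is preserved, and each literal still occurs at most twice. Each
point holds $O(1)$ variables, and the variables of each clause lie on one
axis-parallel line. Build the ranking instance for this formula.

Let each axis-parallel line of $[L]^d$ carry one row and one column. Assign a
clause vertex to the row of a line containing its variables. Every other
vertex belongs to the construction for a single variable. Assign it to a row
or a column through the point of that variable, according to its side. Each
edge is incident to the vertex of a variable or of one of its literals, and we
put its station at the point of that variable. Both of its lines pass through
this point.

Each point now has $O(1)$ stations, so each row and column has at most $W$
vertices for some $W=O(L)$. Take $W\ge L$ and $T=8W+8$, and define the blocks
as before. Each row and column needs between $L$ and $3T$ fillers. Spread
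their stations evenly along the line, at least one per point. A filler station
lies on only one line, and we omit the corridors and links of the other.

Connect the stations of each row and column by links, in their order along the
line. Join the rows of one direction into a sweep by corridors of bounded
length, following a Hamiltonian path of $[L]^{d-1}$. Do the same for the
columns. Join the $2d$ sweeps into one circuit, all rows first, by corridors of
length $O(L)$ that are longer than $q$. Start the agent at the first node of
the corridor that leads from the columns to the rows. As an abstract graph,
this track satisfies (T1), (T2) and (S), and it meets the hypotheses of
Lemma~\ref{lem:draw}.

Draw it by that lemma. A new node is a clock node if it subdivides a corridor
edge, and is free otherwise. All lengths are multiplied by $\Lambda$. So (T1),
(T2), (S) and the scaled form of~\eqref{eq:span} hold with $\kappa=364\Lambda$
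and $q=1000\Lambda$. Choose the cooldowns and release times as in the plane.
No spare servers are needed. The proofs of Lemmas~\ref{lem:service}
and~\ref{lem:encode} apply unchanged, so a perfect plan exists if and only if
the formula is satisfiable. Finally, $P=O(L^d)$ and $T=O(L)$, so
$H=O(N^{(d+1)/d})$. Lemma~\ref{lem:cool} and ETH give the claim.
\end{proof}

\end{document}
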